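\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\RW}{\mathbb{R}^{|\X||\Y|}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Note on a short proof of wage convergence in matching models with bounded own-elasticities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Andersen's contraction theorem for one-to-one matching with linear transferable utility. Suppose that payoff shocks are absolutely continuous with full support and that own-elasticities are bounded. Then the wage update preserves order, and it passes on less than all of a common wage increase. It follows that the update strictly reduces sup-norm distances and that its iterates converge to the unique equilibrium. The proof uses no Jacobian and no fixed-point theorem. As a corollary, the update has contraction modulus $1/2$ in a suitable complete metric. A logit example shows that this metric cannot in general be a norm.
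\end{abstract}

\section{Introduction}

In this note, we give a simpler proof of the main theorem of \citet{andersen2024}. That theorem concerns a map $F$ that adjusts each wage in a matching market in proportion to the log-ratio of demand to supply. It states that $F$ is a contraction when the payoff shocks are absolutely continuous with full support and the own-elasticities are bounded from above.

The only earlier proof that we know is Andersen's. It expresses all own- and cross-elasticities through auxiliary functions, derives sign and adding-up properties of these functions, and computes the sup norm of the Jacobian of $F$. We replace this calculation by two observations: $F$ preserves order, and raising all wages by the same amount lowers every ratio of demand to supply. If two wage vectors are at sup-norm distance $\delta>0$, then
\[
F(W')\le F(W+\delta\one)<F(W)+\delta\one ,
\]
where $\one$ is the vector of ones. This is the contraction property. The same two observations give existence of the equilibrium and convergence from any starting point.

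The original theorem names no metric, and its proof bounds the norm of the Jacobian by one, strictly, at each point. Such a bound shows that $F$ strictly reduces distances, and we prove this under the original assumptions. It does not give a single modulus below one on the whole space. We show that such a modulus can fail to exist in every norm, even in the logit model, so that reading of the theorem is false. Under the same assumptions, however, $F$ is a contraction in Banach's sense for a complete metric with the usual topology.

Our tools are classical. The displayed comparison is the argument of \citet{blackwell1965}, with a strict inequality in place of discounting. Enclosing iterates between two monotone sequences is also standard, see \citet{ortega1970}. \citet{blp1995} used the differential form of the two observations, namely nonnegative derivatives with row sums below one, for demand inversion. Existence and uniqueness of the matching equilibrium are known without elasticity bounds, from the convex analysis of \citet{galichon2022} and from the gross substitutes argument of \citet{gkw2019}, which is closer to ours. Our contribution is to show that, for this particular update, the two observations can be read directly from the agents' choice problems and suffice for the whole theorem.

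Section \ref{sec_model} recalls the model, and Section \ref{sec_results} states the assumptions and results. Section \ref{sec_discussion} compares the two proofs and gives examples. Section \ref{sec_conclusion} offers closing remarks. The proof of the theorem is in Appendix \ref{app_thm}. Appendix \ref{app_cor} proves a corollary on moduli, on which the theorem does not depend.

\section{Model}\label{sec_model}

We use the model of \citet{andersen2024}. Worker types $x\in\X$ have masses $n_x^X>0$, and firm types $y\in\Y$ have masses $n_y^Y>0$. Both sets of types are finite and nonempty. Each agent picks a type of partner or the outside option $0$. A match of type $(x,y)$ pays the wage $w_{xy}$, and $W\in\RW$ collects these wages.

The deterministic payoffs from a match, divided by the scale parameters $\sigma_x^X,\sigma_y^Y>0$, are
\begin{equation}\label{eq_payoffs}
\tilde v_{xy}^X=\frac{\beta_{xy}^X+w_{xy}}{\sigma_x^X},
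\qquad
\tilde v_{xy}^Y=\frac{\beta_{xy}^Y-w_{xy}}{\sigma_y^Y},
\end{equation}
where $\beta_{xy}^X$ and $\beta_{xy}^Y$ are constants. The outside options give $\tilde v_{x0}^X=\tilde v_{0y}^Y=0$. Each agent also draws a vector of shocks, $\varepsilon_{x\cdot}^X$ or $\varepsilon_{\cdot y}^Y$, with one entry per alternative and a distribution that does not depend on wages. The choice probabilities are
\begin{align}
p_{xy}^X(W)&=\Pr\big[\tilde v_{xy}^X+\varepsilon_{xy}^X>\tilde v_{xj}^X+\varepsilon_{xj}^X\ \ \forall\, j\in\Y\cup\{0\},\ j\ne y\big],\label{eq_workers}\\
p_{xy}^Y(W)&=\Pr\big[\tilde v_{xy}^Y+\varepsilon_{xy}^Y>\tilde v_{iy}^Y+\varepsilon_{iy}^Y\ \ \forall\, i\in\X\cup\{0\},\ i\ne x\big].\label{eq_firms}
\end{align}
Ties have probability zero under Assumption \ref{as_support} below. A wage vector $W$ is an equilibrium if $n_x^Xp_{xy}^X(W)=n_y^Yp_{xy}^Y(W)$ for all $(x,y)\in\X\times\Y$.

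An inequality between vectors, weak or strict, is meant to hold in every coordinate.

\section{Results}\label{sec_results}

Given constants $c_{xy}^X,c_{xy}^Y>0$, define the log-ratio of demand to supply and the step length by\footnote{The displayed update in \citet{andersen2024} has $\sigma_x^Y$ in its denominator. We read this as $\sigma_y^Y$, in agreement with Section 4 of that paper.}
\[
z_{xy}(W)=\log\frac{n_y^Yp_{xy}^Y(W)}{n_x^Xp_{xy}^X(W)},
\qquad
\gamma_{xy}=\left(\frac1{c_{xy}^X\sigma_x^X}+\frac1{c_{xy}^Y\sigma_y^Y}\right)^{-1}.
\]
Andersen's update is the map $F:\RW\to\RW$ with coordinates
\begin{equation}\label{eq_update}
f_{xy}(W)=w_{xy}+\gamma_{xy}\,z_{xy}(W).
\end{equation}
Its fixed points are exactly the equilibria.

\begin{assumption}[Full support]\label{as_support}
Each of the shock vectors $\varepsilon_{x\cdot}^X$ and $\varepsilon_{\cdot y}^Y$ has a Lebesgue density and falls in every nonempty open set with positive probability.
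\end{assumption}

\begin{assumption}[Bounded own-elasticities]\label{as_elasticity}
For all $W$ and all $(x,y)\in\X\times\Y$, the following derivatives exist and satisfy
\[
\frac{\partial\log p_{xy}^X}{\partial\tilde v_{xy}^X}<\frac1{c_{xy}^X},
\qquad
\frac{\partial\log p_{xy}^Y}{\partial\tilde v_{xy}^Y}<\frac1{c_{xy}^Y}.
\]
\end{assumption}

These are the original assumptions, except that we need no elasticity bound for the outside options. The events in Eq.~\eqref{eq_workers}--\eqref{eq_firms} are nonempty open sets of shocks, so their probabilities are positive and $F$ is well defined.

\begin{thm}\label{thm_main}
Under Assumptions \ref{as_support} and \ref{as_elasticity},
\begin{equation}\label{eq_contraction}
\nrm{F(W')-F(W)}<\nrm{W'-W}\quad\text{whenever } W'\ne W .
\end{equation}
Moreover, $F$ has exactly one fixed point $W^*$, and the iterates $F^k(W)$ converge to $W^*$ for every $W$, uniformly on bounded sets.
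\end{thm}

To discuss moduli, we measure the response to a common wage increase by
\[
m_{xy}(W)=-\gamma_{xy}\,\frac{d}{dt}\,z_{xy}(W+t\one)\Big|_{t=0},
\]
whenever this derivative exists.

\begin{cor}\label{cor_modulus}
Let Assumptions \ref{as_support} and \ref{as_elasticity} hold.
\begin{enumerate}[label=(\alph*)]
\item There is a complete metric $d$ on $\RW$, inducing the usual topology, such that $d(F(W),F(W'))\le\frac12\,d(W,W')$ for all $W,W'$.
\item Suppose also that every $m_{xy}$ exists and is continuous and positive on $\RW$. Then on each bounded set $F$ has a sup-norm Lipschitz constant below one, and the iterates converge at least linearly in that norm from every starting point.
\end{enumerate}
\end{cor}

\section{Discussion}\label{sec_discussion}

Steps 1--3 of Appendix \ref{app_thm} prove Eq.~\eqref{eq_contraction} and replace the whole of the original proof. The only derivatives they use are the two in Assumption \ref{as_elasticity}. Step 4 proves existence and convergence. The original argument needs such a step as well, because a pointwise bound on the derivative does not guarantee a fixed point, as $w\mapsto\log(1+e^w)$ shows.

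The formula that ends the original proof also follows at once. Since $F$ preserves order, its Jacobian is nonnegative wherever $F$ is differentiable. The absolute row sums are therefore the derivatives in the direction $\one$, which gives
\[
\nrm{\nabla F(W)}=1-\min_{x,y}m_{xy}(W).
\]

Corollary \ref{cor_modulus}(a) is an instance of the converse to Banach's theorem of \citet{meyers1967}, see also \citet{leader1977}. We include a direct proof to keep the note self-contained. Its metric is built from the iterates and gives no rate of convergence in terms of wages. Part (b) gives such a rate. The examples below show that part (b) covers the usual models, and that neither its restriction to bounded sets nor its positivity condition can be dropped.

\subsection{The logit and nested logit cases}

\citet[Section 4]{andersen2024} gives constants for which Assumption \ref{as_elasticity} holds in the logit, nested logit and generalized nested logit models, with the outside option in its own nest. In all three models, the probabilities of a worker of type $x$ have the form
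\[
p_{xy}^X=\frac{N_y}{1+\sum_{j\in\Y}N_j},
\]
where the $N_j$ are positive and smooth in $W$, and adding $t$ to all wages multiplies each of them by $e^{t/\sigma_x^X}$. For firms the factor is $e^{-t/\sigma_y^Y}$. Hence
\[
m_{xy}=\gamma_{xy}\left(\frac{p_{x0}^X}{\sigma_x^X}+\frac{p_{0y}^Y}{\sigma_y^Y}\right),
\]
where $p_{x0}^X$ and $p_{0y}^Y$ are the probabilities of the outside options. This is continuous and positive, so Corollary \ref{cor_modulus}(b) applies.

There need not be a modulus on the whole space. Take the logit model with two types on each side, every $\beta$ equal to zero, and every $n$, $\sigma$ and $c$ equal to one. Let $W_t$ have $w_{11}=w_{22}=t$ and $w_{12}=w_{21}=-t$, and put $C=e^t+e^{-t}$. At the wages $W_t+s\one$, supply is $e^{w_{xy}+s}/(1+e^sC)$ and demand is $e^{-w_{xy}-s}/(1+e^{-s}C)$. Therefore
\[
F(W_t+s\one)=\frac12\log\left[\frac{1+e^{s}C}{1+e^{-s}C}\right]\one ,
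\]
and $F(W_t+\one)-F(W_t)\to\one$ as $t\to\infty$. Thus no norm gives $F$ a global Lipschitz constant below one. \citet[Appendix A.1]{fukasawa2024} notes the analogous issue for the map of \citet{blp1995}.

\subsection{The case of a vanishing density}

Take one type on each side, with the same values of $\beta$, $n$, $\sigma$ and $c$. On both sides, let the outside shock $\varepsilon_0$ be standard normal, and let $\varepsilon_0-\varepsilon_1$ be independent of it with distribution function
\[
G(v)=\frac1{1+e^{-(v-\arctan v)}} .
\]
Since $G'(v)=G(v)\,(1-G(v))\,v^2/(1+v^2)$, both assumptions hold, and so does the elasticity bound for the outside options. Supply is $G(w)$ and demand is $G(-w)=1-G(w)$, so
\[
F(w)=\tfrac12(w+\arctan w).
\]
The fixed point is $0$ and $F'(0)=1$, so convergence from any other point is slower than linear. In particular, the strict Jacobian bound in the original proof does not follow from the two assumptions alone. Theorem \ref{thm_main} covers this case, because its proof uses finite wage increases.

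\section{Conclusion}\label{sec_conclusion}

Each assumption has one role in the proof. The elasticity bounds make the step short enough for the update to preserve order. Full support ensures that any common wage increase draws some workers into the market and drives some firms out. Together they make the update shrink distances and force its iterates toward the equilibrium.

\appendix
\section{Proof of Theorem \ref{thm_main}}\label{app_thm}

\paragraph{Step 1: $F$ preserves order.}
Raising a wage other than $w_{xy}$ can only shrink the event in Eq.~\eqref{eq_workers} and enlarge the event in Eq.~\eqref{eq_firms}, so it cannot lower $f_{xy}$. Raising $w_{xy}$ raises $f_{xy}$, because Eq.~\eqref{eq_payoffs} and Assumption \ref{as_elasticity} give
\[
\frac{\partial f_{xy}}{\partial w_{xy}}>1-\gamma_{xy}\left(\frac1{c_{xy}^X\sigma_x^X}+\frac1{c_{xy}^Y\sigma_y^Y}\right)=0 .
\]
Changing one wage at a time, we see that $W\le W'$ implies $F(W)\le F(W')$.

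\paragraph{Step 2: $z_{xy}(W+t\one)$ decreases strictly in $t$, from $+\infty$ to $-\infty$.}
A common increase $t$ does not change how a worker ranks the firms. With payoffs evaluated at $W$, let $E$ be the event that $y$ is her best type in $\Y$, and let $R=\sigma_x^X(\varepsilon_{x0}^X-\varepsilon_{xy}^X-\tilde v_{xy}^X)$ be the increase above which she prefers $y$ to the outside option. Then
\[
p_{xy}^X(W+t\one)=\Pr[E\text{ and }R<t].
\]
For $s<t$, the event ``$E$ and $s<R<t$'' is an open set of shocks. It is nonempty, because $E$ is nonempty and does not restrict $\varepsilon_{x0}^X$. By Assumption \ref{as_support}, supply is therefore strictly increasing in $t$, and it tends to zero as $t\to-\infty$. The same argument, with $-t$ in place of $t$, shows that demand is strictly decreasing and tends to zero as $t\to+\infty$. Taking the log-ratio proves the claim.

\paragraph{Step 3: Contraction.}
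Let $\delta=\nrm{W'-W}>0$, so that $W'\le W+\delta\one$. By Steps 1 and 2,
\begin{equation}\label{eq_chain}
F(W')\le F(W+\delta\one)<F(W)+\delta\one .
\end{equation}
The same holds with $W$ and $W'$ exchanged, which proves Eq.~\eqref{eq_contraction}. In particular, $F$ is continuous and has at most one fixed point.

\paragraph{Step 4: Existence and convergence.}
By Step 2 at $W=0$, every large $T$ satisfies $F(-T\one)\ge-T\one$ and $F(T\one)\le T\one$. By Step 1, $F^k(-T\one)$ is then nondecreasing in $k$, $F^k(T\one)$ is nonincreasing, and
\[
F^k(-T\one)\le F^k(W)\le F^k(T\one)\quad\text{whenever }\nrm{W}\le T .
\]
The two outer sequences are monotone and bound each other, so they converge. By Step 3, their limits are fixed points, and hence the same point $W^*$. Thus $F^k(W)\to W^*$ uniformly for $\nrm{W}\le T$. \qed

\section{Proof of Corollary \ref{cor_modulus}}\label{app_cor}

\paragraph{Part (a).}
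Distances to sets and diameters refer to the sup norm. Let $B_0$ be the closed unit ball around $W^*$. For $k\ge1$, put $B_k=\{W:F^k(W)\in B_0\}$ and $B_{-k}=F^k(B_0)$. Then $F(B_k)\subseteq B_{k-1}$ for every integer $k$. By Theorem \ref{thm_main}, any bounded set lies in $B_k$ for all large $k$, and $\diam B_{-k}\to0$ as $k\to\infty$. Define $d=\sum_{k\in\mathbb Z}2^kd_k$, where
\[
d_k(W,W')=\min\big\{\nrm{W-W'},\ \dist(W,B_k)+\dist(W',B_k)\big\}.
\]
Each $d_k$ is a pseudometric, because $\dist(\cdot,B_k)$ is nonnegative and $1$-Lipschitz. On a bounded set, $d_k$ vanishes for all large $k$. So $d$ is finite, and on that set it is at most a constant times the sup-norm distance. Conversely, for every $k\ge0$,
\[
\nrm{W-W'}\le d_{-k}(W,W')+\diam B_{-k}\le2^kd(W,W')+\diam B_{-k}.
\]
Hence $d$ is a metric with the same convergent sequences and the same Cauchy sequences as the sup norm. It is therefore complete and induces the usual topology. Finally, Eq.~\eqref{eq_contraction} and $F(B_k)\subseteq B_{k-1}$ give $d_{k-1}(F(W),F(W'))\le d_k(W,W')$. Multiplying by $2^{k-1}$ and summing over $k$ gives the modulus $1/2$.

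\paragraph{Part (b).}
Let $B$ be bounded. By continuity and positivity, there is $\eta\in(0,1)$ such that $m_{xy}(W+t\one)\ge\eta$ for all $(x,y)$, all $W\in B$ and all $0\le t\le\diam B$. For $W,W'\in B$, the mean value theorem in $t$ then sharpens Eq.~\eqref{eq_chain} to
\[
F(W')\le F(W+\delta\one)\le F(W)+(1-\eta)\,\delta\one .
\]
So $1-\eta$ is a Lipschitz constant on $B$. For linear convergence, take $B$ to be a ball around $W^*$ that contains the starting point. By Eq.~\eqref{eq_contraction}, $F$ maps this ball into itself. \qed

\begin{thebibliography}{9}

\bibitem[Andersen(2024)]{andersen2024}
\textsc{Andersen, E.~S.} (2024). Note on solving one-to-one matching models with linear transferable utility. arXiv:2409.05518, version dated July 2025.

\bibitem[Berry et~al.(1995)]{blp1995}
\textsc{Berry, S.}, \textsc{Levinsohn, J.} and \textsc{Pakes, A.} (1995). Automobile prices in market equilibrium. \textit{Econometrica}, \textbf{63}~(4), 841--890.

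\bibitem[Blackwell(1965)]{blackwell1965}
\textsc{Blackwell, D.} (1965). Discounted dynamic programming. \textit{Annals of Mathematical Statistics}, \textbf{36}~(1), 226--235.

\bibitem[Fukasawa(2024)]{fukasawa2024}
\textsc{Fukasawa, T.} (2024). Fast and simple inner-loop algorithms of static / dynamic BLP estimations. arXiv:2404.04494.

\bibitem[Galichon et~al.(2019)]{gkw2019}
\textsc{Galichon, A.}, \textsc{Kominers, S.~D.} and \textsc{Weber, S.} (2019). Costly concessions: An empirical framework for matching with imperfectly transferable utility. \textit{Journal of Political Economy}, \textbf{127}~(6), 2875--2925.

\bibitem[Galichon and Salani\'e(2022)]{galichon2022}
\textsc{Galichon, A.} and \textsc{Salani\'e, B.} (2022). Cupid's invisible hand: Social surplus and identification in matching models. \textit{Review of Economic Studies}, \textbf{89}~(5), 2600--2629.

\bibitem[Leader(1977)]{leader1977}
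\textsc{Leader, S.} (1977). A topological characterization of Banach contractions. \textit{Pacific Journal of Mathematics}, \textbf{69}~(2), 461--466.

\bibitem[Meyers(1967)]{meyers1967}
\textsc{Meyers, P.~R.} (1967). A converse to Banach's contraction theorem. \textit{Journal of Research of the National Bureau of Standards, Section B}, \textbf{71B}, 73--76.

\bibitem[Ortega and Rheinboldt(1970)]{ortega1970}
\textsc{Ortega, J.~M.} and \textsc{Rheinboldt, W.~C.} (1970). \textit{Iterative Solution of Nonlinear Equations in Several Variables}. New York: Academic Press.

\end{thebibliography}

\end{document}
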